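# Provable Necessity of Clock Neurons in Sine Networks for Modular Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer sine network can add $m$ tokens modulo $p$ with two *clock neurons*, whose weights are the phases of a Fourier character. This paper asks whether it can solve the task in any other way, with no assumption on training, weight norms or margins. We first show that every width-$d$ network that is exact at length $m$ has a neuron within $O(d/m)$ of a clock neuron, and that this rate is optimal. Our main result allows mistakes: error at most $1/(8d+4)$ still forces a neuron within $\widetilde O(d/\sqrt m)$ of a clock neuron. This threshold has the right order, since error $O(1/d)$ is attained by networks in which every neuron is asymptotically independent of the label. We also obtain matching bounds on the trade-off between width, length and error for networks without clock neurons. Finally, any fixed advantage over chance at large lengths forces a small integer combination of the neurons to be close to a clock.

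## 1 Introduction

Mechanistic interpretability often relies on *universality*: different networks that solve one task are expected to contain the same features (Chughtai et al., 2023). Modular addition is the standard example, as trained models repeatedly represent tokens by Fourier characters (Nanda et al., 2023; Zhong et al., 2023; McCracken et al., 2025). This regularity could be a preference of the training procedure, or the task could leave no alternative.

The setting of Huang and Li (2025) allows these explanations to be separated. They feed a bag of $m$ tokens to a two-layer MLP. They prove that ReLU networks need width linear in $m$ for fixed $p$, whereas sine networks need width two. Each of their sine constructions gives token $r$ the weight $2\pi kr/p$, up to a constant. We call such a unit a *clock neuron*. Their generalization bounds apply to every interpolating network, but do not describe its weights. This suggests the following question:

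> *Must a sine network that computes modular addition contain a clock neuron?*

A correlation argument does not settle it. Without a margin, neurons with exponentially small correlation with the label can combine into a perfect classifier. The answer depends on both the width and the error. Our results are as follows.

1. **Exact realization forces a clock neuron.** Every exact width-$d$ network has a row within $O(d/m)$ of a clock (Thm. 4.1). The least width of an exact network whose rows all stay at distance $\delta$ from the clocks is $\Theta(1+\delta m)$, uniformly in $p$ (Cor. 4.3). Without clocks, sine networks therefore also need width linear in $m$.

2. **The critical error is of order $1/d$.** Error at most $1/(8d+4)$ forces a row within $\widetilde O(d/\sqrt m)$ of a clock (Thm. 5.1, Cor. 5.2). Error $8/d$ does not (Thm. 4.2). For example, there is a network of width $400$ whose accuracy exceeds $99\%$ at all large lengths, although each hidden unit is asymptotically independent of the label (Rmk. 4.4).

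3. **A width–length–error trade-off.** In the range specified in Cor. 5.3, the least error $\varepsilon^*$ of a network at distance $\delta$ from the clocks satisfies $\log(1/\varepsilon^*)=\Theta\big(\log d+d^2/(\delta^2m)\big)$.

4. **Accuracy above chance forces a distributed clock.** If the accuracy is $1/p+\eta$, an integer combination of the rows with polynomially bounded coefficients lies within $\mathrm{poly}(d,p,1/\eta)/\sqrt m$ of a clock (Thm. 5.4).

5. **Consequences for learning.** On long sequences, every interpolating algorithm finds an approximate clock neuron from $\widetilde O(d^3p)$ samples (Cor. 6.1). On the other hand, no fixed network with rational first-layer weights keeps an advantage over chance as the length grows (Cor. 6.3).

## 2 Related work

**Emergence of Fourier features.** Morwani et al. (2024) show that maximum-margin quadratic networks for modular addition have single-frequency neurons, and Li et al. (2024) extend this to more summands. He et al. (2026a,b) derive Fourier features from gradient dynamics, while Memana (2026) gives single-neuron trajectories along which alignment fails. All of these results concern a training objective or algorithm. Closest in aim are Marchetti et al. (2024), who deduce Fourier weights from exact or approximate group invariance of the output, under an identifiability condition on the parametrization. We assume only that the predicted label is usually correct, and we locate the accuracy at which the conclusion fails.

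**Signs of sparse trigonometric polynomials.** Kozma and Oravecz (2002) show that a real trigonometric polynomial with nonzero frequencies $\pm\alpha_j$ has a zero in every closed interval of length $\sum_j\pi/|\alpha_j|$. We borrow their idea of removing one frequency at a time by a positive average. For $p=2$, Thm. 4.1 is a discrete form of their theorem. For larger $p$, the averages must respect the label classes, and nearly constant neurons need a separate argument. Ismailov (2023) bounds the Lebesgue measure of the set where such a polynomial is negative. Thm. 5.1 requires a bound under a random walk of finite length, which need not be close to equidistributed. Our constructions use superoscillation (Berry, 1994) and an extremal polynomial of Babenko (1984).

**Threshold circuits and probes.** Krause and Pudlák (1997) prove lower bounds for thresholds of modular gates with a fixed wrong modulus. Our frequencies are arbitrary real numbers and may cluster. The scales $m$ and $\sqrt m$ also govern polynomial threshold functions for parity (Aspnes et al., 1994), whereas the $1/d$ barrier comes from sparsity. Rmk. 4.4 is related to the observation that a multiclass readout can recover a concept hidden from binary linear probes (Ravfogel et al., 2023).

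**Tools.** We use the averaging proof of stability for approximate homomorphisms (Kazhdan, 1982) and the Fourier analysis of linearity testing (Bellare et al., 1996). Lem. C.3 is a moment computation for a planted spread distribution, in the spirit of Mossel et al. (2022). Thm. 5.4 uses lattice transference (Håstad, 1988).

## 3 Model setup

**Notation.** We identify $[p]=\{0,\dots,p-1\}$ with $\mathbb Z/p\mathbb Z$, where $p\ge2$ is any integer. The distance from $t$ to $2\pi\mathbb Z$ is $|t|_{\mathbb T}$, and $\mathbb E_r$ averages over $r\in[p]$. Logarithms are natural unless a base is shown. The letters $C,c$ denote positive absolute constants, and $\widetilde O$ hides polylogarithmic factors.

**Task and data.** Following Huang and Li (2025), a *bag* of length $m$ is a count vector in $\mathcal X_m=\{x\in\mathbb Z_{\ge0}^p:\|x\|_1=m\}$. For $x\in\mathbb Z^p$, put $y(x)=\sum_r rx_r \bmod p$. Let $\mathcal D_m$ be the law of the bag of $m$ independent uniform tokens.

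**Model.** A sine network of width $d$ has scores
$$s^\theta(x)=V\sin(Wx+b),\qquad W\in\mathbb R^{d\times p},\quad V\in\mathbb R^{p\times d},\quad b\in\mathbb R^d.$$
It is correct on $x$ if $y(x)$ is the unique index of the largest score. We write $\mathrm{err}_m(\theta)$ for its error under $\mathcal D_m$, and call it *exact at length $m$* if this error is zero. The rows of $W$ are $w_1,\dots,w_d$, viewed as functions on $[p]$. At a fixed length the bias can be removed by adding $b_j/m$ to each entry of $w_j$.

**Clock neurons.** Let $\chi_k(r)=2\pi kr/p$. A row is a *clock* if it equals $\chi_k+\varphi$ modulo $2\pi$, for some $k\in[p]\setminus\{0\}$ and $\varphi\in\mathbb R$. The worst-case and average distances to the clocks are
$$\rho_\infty(w)=\min_{k\ne0,\;\varphi}\ \max_r|w(r)-\chi_k(r)-\varphi|_{\mathbb T},\qquad
\rho_1(w)=\min_{k\ne0,\;\varphi}\ \mathbb E_r|w(r)-\chi_k(r)-\varphi|_{\mathbb T}.$$
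Thus $\rho_1\le\rho_\infty$. A network is *$\delta$-clock-free* if $\rho_1(w_j)\ge\delta$ for every $j$. We set $1/0=\infty$.

## 4 Expressivity of sine MLPs without clock neurons

We begin with exact realization. A neuron at distance $\rho$ from the clocks can account for only about $1/\rho$ tokens, and these contributions add. App. A outlines the arguments, and App. B contains the proofs for this section.

**Theorem 4.1 (Exact realization forces a clock neuron).** *If a width-$d$ sine network is exact at length $m$, then*
$$m<8d+\frac\pi2\sum_{j=1}^d\frac1{\rho_\infty(w_j)}.$$
*In particular, if $m>8d$, some row has $\rho_\infty(w_j)<\dfrac{\pi d}{2(m-8d)}$.*

The constant $\pi/2$ cannot be lowered. For $p=2$ and $\alpha=\pi/(m+1)$, the width-one network with scores $\pm\sin((\pi+\alpha)x_1+\alpha/2)$ is exact at length $m$ and has $\rho_\infty=\alpha/2$.

**Theorem 4.2 (Clock-free constructions).** *Let $m\ge1$, $d\ge4$ and $0<\delta\le1/4$.*

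1. *Some $\delta$-clock-free network of width $d$ has $\mathrm{err}_m\le2\exp\big(-d^2/(5000\,\delta^2m)\big)$. It is exact if $d\ge100\,\delta m$.*
2. *If $d\le(6\delta)^{1-p}$, some $\delta$-clock-free network of width $d$ has $\mathrm{err}_m\le8/d$.*

For $\delta=1/12$, the condition in part 2 reads $d\le2^{p-1}$. Combining Thm. 4.1 with part 1 gives the following.

**Corollary 4.3 (Width of exact clock-free networks).** *For all $p\ge2$ and $0<\delta\le1/4$, the least width of a $\delta$-clock-free network that is exact at length $m$ lies between $\delta m/4$ and $100\,\delta m+4$.*

*Remark 4.4 (Accurate networks with uninformative neurons).* For every $p$ and $N\ge1$, the construction in part 2 also gives a single network of width $4N$, with bias, whose error tends to $1/(N+1)$ as $m\to\infty$. For each of its hidden units, the joint law of that unit and the label converges to a product law.

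## 5 Clock neurons in the approximate regime

Learning from samples gives small error rather than exactness. Our main theorem bounds the error from below using only the distances of the rows to the clocks. Proofs are in App. C.

**Theorem 5.1 (Error lower bound).** *There is an absolute constant $C$ with the following property. For a width-$d$ sine network, put*
$$\Lambda=d\log p+\sum_{j=1}^d\frac1{\rho_1(w_j)}.$$
*If $m\ge C\Lambda$, then $\mathrm{err}_m(\theta)>0$ and*
$$\sqrt{\log\frac1{\mathrm{err}_m(\theta)}}\ \le\ \sqrt{\log(4d+2)}+\frac{C\Lambda}{\sqrt m}.$$

**Corollary 5.2 (Small error forces a clock neuron).** *If $m\ge Cd^2\log(2d)\log^2p$ and $\mathrm{err}_m(\theta)\le1/(8d+4)$, then some row has*
$$\rho_1(w_j)\le Cd\sqrt{\frac{\log(2d)}m}.$$

The required length depends only logarithmically on $p$, so the vocabulary may be much larger than the sequence. By Thm. 4.2(2), the error threshold cannot be raised to $8/d$. By Thm. 4.2(1) with $\delta=cd/\sqrt{m\log(2d)}$, the distance is optimal up to a factor $O(\log d)$ for $d\ge4$.

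**Corollary 5.3 (Width–length–error trade-off).** *Let $0<\delta\le1/(6\log p)$ and $16\le d\le(6\delta)^{1-p}$. Let $\varepsilon^*$ be the least error at length $m$ of a $\delta$-clock-free network of width $d$. With absolute constants throughout:*

1. *If $d\sqrt{\log d}\le c\,\delta\sqrt m$, then $\varepsilon^*=\Theta(1/d)$.*
2. *If $d\le c\,\delta m$, then $\log(1/\varepsilon^*)=\Theta\big(\log d+d^2/(\delta^2m)\big)$.*
3. *If $d\ge100\,\delta m$, then $\varepsilon^*=0$.*

The networks of Rmk. 4.4 have rows $\chi_1\pm jg$, where $g$ is a random mask. For $N\ge2$, the clock is still present as $2(\chi_1+g)-(\chi_1+2g)$. The next theorem shows that some relation of this kind is unavoidable.

**Theorem 5.4 (Accuracy above chance forces a distributed clock).** *Suppose a width-$d$ sine network has accuracy at least $1/p+\eta$ under $\mathcal D_m$, where $\eta>0$. Put $M=130\,dp^2(d+p)^2/\eta$. Then there is $a\in\mathbb Z^d$ with*
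$$\|a\|_2\le M\qquad\text{and}\qquad\rho_\infty\Big(\sum_ja_jw_j\Big)\le\frac{4pM}{\eta\sqrt m}.$$

**Table 1:** What accuracy implies about the first layer.

| Accuracy at length $m$ | Object close to a clock | Distance | Result |
|---|---|---|---|
| $1$ | one row | $\rho_\infty=O(d/m)$ | Thm. 4.1 |
| $\ge1-1/(8d+4)$ | one row | $\rho_1=\widetilde O(d/\sqrt m)$ | Cor. 5.2 |
| $\ge1/p+\eta$ | a small integer combination of rows | $\rho_\infty\le\mathrm{poly}(d,p,1/\eta)/\sqrt m$ | Thm. 5.4 |

## 6 Consequences for generalization

Huang and Li (2025, Thm. 5.6) prove that, with probability $1-\beta$ over $n$ samples, the training and population errors of all width-$d$ sine networks differ by at most $\widetilde O\big(\sqrt{(dp+\log(1/\beta))/n}\big)$. Choosing $n$ to make this at most $1/(8d+4)$ and applying Cor. 5.2 gives a guarantee on the weights.

**Corollary 6.1 (Every narrow interpolant contains a clock).** *Let $m\ge Cd^2\log(2d)\log^2p$. For a sample size $n=\widetilde O(d^3p+d^2\log(1/\beta))$, with probability at least $1-\beta$, every width-$d$ network that fits the sample has a row with $\rho_1(w_j)\le Cd\sqrt{\log(2d)/m}$.*

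By Thm. 4.2, no such conclusion follows from accuracy alone at large width. For comparison, a margin restores it, by the standard discriminator argument (Hajnal et al., 1993). Let $\|V\|_{1,\infty}$ be the largest $\ell_1$ norm of a row of $V$.

**Proposition 6.2 (Overparameterized networks with a margin).** *Let $m\ge3$, $0<\gamma\le2$ and $V\ne0$. Suppose that $s^\theta_{y(x)}(x)-\max_{q\ne y(x)}s^\theta_q(x)\ge\gamma\|V\|_{1,\infty}$ with probability at least $1-\gamma/8$ under $\mathcal D_m$. Then, at any width, some row has $\rho_1(w_j)^2\le5\log(4/\gamma)/(m-2)$.*

**Corollary 6.3 (Length generalization).**

1. *If a network is exact at one length $m\ge(p+8)d$, then for some $j$, rounding each $w_j(r)-w_j(0)$ to the nearest multiple of $2\pi/p$ gives a clock. For prime $p$, the phase of this clock determines the label at every length.*
2. *If $W$ has rational entries, the accuracy of the network under $\mathcal D_m$ is at most $1/p+o(1)$ as $m\to\infty$.*

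Part 2 covers any network with floating-point weights, evaluated in exact arithmetic. Proofs are in App. D.

## 7 Conclusion

For narrow sine networks on long sequences, the task itself forces clock neurons, whichever algorithm found the weights. The accuracy needed is $1-\Theta(1/d)$. Below that level the clock must still be present, but it can be spread over neurons that are individually uninformative. Our margin-free results require the length to exceed the width, so they do not explain the features of wide networks trained on two summands. We have not optimized the constant in Thm. 5.1 or the polynomial in Thm. 5.4, and we do not know whether the term $d\log p$ in $\Lambda$ is necessary.

## A Proof outlines

**Exact realization (Thm. 4.1).**

1. **Blinding one neuron.** For each row we weight short bags so that the neuron has the same total response on every label class (Lem. B.4).
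2. **Combining neurons.** Convolution preserves this property. Carathéodory's theorem then gives $2d+1$ bags, one of which is misclassified in every context (Lem. B.2).

**Constructions (Thm. 4.2).** We multiply the scores of the two-neuron clock by a trigonometric polynomial with no low frequencies. This moves every row away from the clocks and preserves the prediction wherever the polynomial is positive.

**Approximate realization (Thm. 5.1).**

1. **Random blinding.** We blind each neuron again, now allowing only two random options for each pair of positions (Lems. C.1–C.2).
2. **Planting.** With so few options, any selection among them has nearly uniform marginals. A bag does not record which positions were planted, so the resulting law is close to $\mathcal D_m$ (Lem. C.3).

**Accuracy above chance (Thm. 5.4).** If a short move changes the label but barely changes any phase, the prediction cannot follow the label as the move is repeated. Lattice duality turns the absence of such a move into an integer relation.

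## B Proofs in expressivity

The *phase* of a bag $u$ for a row $w$ is $\langle w,u\rangle$ modulo $2\pi$. For $z=e^{iw}$, let $\hat z(k)=\mathbb E_r\,z(r)e^{-i\chi_k(r)}$. We will use the elementary facts
$$\sum_k|\hat z(k)|^2=1,\qquad|\hat z(k)|=\max_\varphi\mathbb E_r\cos\big(w(r)-\chi_k(r)-\varphi\big),\qquad\frac{|t|_{\mathbb T}^2}5\le1-\cos t\le|t|_{\mathbb T}.\tag{1}$$

### B.1 Blind weights

**Definition B.1 (Blind weight).** A nonzero function $\nu:\mathcal X_\ell\to[0,\infty)$ is *blind for $w$* if
$$A_t(\nu)=\sum_{u:\,y(u)=t}\nu(u)e^{i\langle w,u\rangle}$$
has the same value for all $t\in[p]$. The label classes need not have equal mass.

**Lemma B.2 (Witness set).** *Let $\nu_j$ be blind for $w_j$, for $j=1,\dots,d$. There is a set $U\subseteq\operatorname{supp}\nu_1+\dots+\operatorname{supp}\nu_d$ with $|U|\le2d+1$ such that, for every bag $x$, the network misclassifies $x+u$ for some $u\in U$.*

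*Proof.* For any row, $A_t(\nu*\nu')=\sum_{t'}A_{t-t'}(\nu)A_{t'}(\nu')$. A convolution is therefore blind as soon as one factor is, so $\nu=\nu_1*\dots*\nu_d$ is blind for every row.

Put $\Psi(u)=(e^{i\langle w_j,u\rangle})_j\in\mathbb C^d\cong\mathbb R^{2d}$. Choose a label $t$ of positive $\nu$-mass and any $t'\ne t$. Blindness shows that $0$ is in the convex hull of
$$\{\Psi(u):u\in\operatorname{supp}\nu,\ y(u)=t\}\ \cup\ \{-\Psi(u):u\in\operatorname{supp}\nu,\ y(u)=t'\}.$$
By Carathéodory's theorem, at most $2d+1$ of these vectors suffice. Let $U$ consist of corresponding bags.

For fixed $x$, the difference $s^\theta_{y(x)+t}(x+u)-s^\theta_{y(x)+t'}(x+u)$ is a real-linear function of $\Psi(u)$. If the network were correct on all of $x+U$, this function would be positive on all the selected vectors. That is impossible, since their convex hull contains $0$. ∎

**Lemma B.3 (Two sources of blind weights).** *A family of bags of equal length supports a blind weight for $w$ in either of the following cases.*

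1. *It contains bags of one label whose phases have real representatives $\psi_0\le\dots\le\psi_n$, with increments at most $\pi$ and $\psi_n-\psi_0\ge\pi$.*
2. *There is $\psi$ such that, for each $t$, it contains bags of label $t$ with phases $\psi-\alpha_t$ and $\psi+\beta_t$, where $\alpha_t,\beta_t\ge0$ and $\alpha_t+\beta_t<\pi$.*

*Proof.* In case 1, take the first $l$ with $\psi_l-\psi_0\ge\pi$. The points $\psi_0,\psi_{l-1},\psi_l$ cut the circle into arcs of length at most $\pi$. Hence a convex combination of their exponentials vanishes, and these weights make every $A_t$ zero.

In case 2, $e^{i\psi}$ is a nonnegative combination of $e^{i(\psi-\alpha_t)}$ and $e^{i(\psi+\beta_t)}$. These weights make every $A_t$ equal to $e^{i\psi}$. ∎

### B.2 Exact realization (Thm. 4.1)

**Lemma B.4 (Short blind weights).** *If $\rho_\infty(w)>0$, then $w$ has a blind weight on $\mathcal X_\ell$ for some $\ell\le8+\pi/(2\rho_\infty(w))$.*

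*Proof.* Let $D$ be the maximum of $|w(r)+w(s)-w(r')-w(s')|_{\mathbb T}$ over $r+s\equiv r'+s'\pmod p$.

Suppose $D\ge\pi/4$. Then there are two pairs of tokens with equal sums such that replacing the first by the second adds $D\le\pi$ to the phase. Start with four copies of the first pair and replace them one at a time. Lem. B.3(1) applies with $\ell=8$.

Now suppose $D<\pi/4$. Let $\beta(r,s)\in[-D,D]$ represent $w(r)+w(s)-w(r+s)-w(0)$ modulo $2\pi$. The number
$$\beta(r,s)+\beta(r+s,t)-\beta(s,t)-\beta(r,s+t)$$
lies in $2\pi\mathbb Z$ and has absolute value below $\pi$, so it is zero. Put $e(r)=\mathbb E_t\beta(r,t)$. Averaging over $t$ gives $\beta(r,s)=e(r)+e(s)-e(r+s)$. Thus $w-w(0)-e$ is a homomorphism modulo $2\pi$, that is,
$$w\equiv\chi_k+w(0)+e\pmod{2\pi}\qquad\text{for some }k\in[p].$$
Let $r_+$ and $r_-$ maximize and minimize $e$. Put $\omega=e(r_+)-e(r_-)\le2D<\pi/2$.

*Case $k\ne0$.* Here $\omega\ge2\rho_\infty(w)>0$. Let $n=\lceil\pi/\omega\rceil+1$. For $0\le l\le n$, take $l$ copies of $r_+$, $n-l$ copies of $r_-$, and one token $t_l$ that makes the label zero. Up to a common constant, the phase is $l\omega+e(t_l)$. Its increments lie in $[0,2\omega]$ and total at least $(n-1)\omega\ge\pi$. Lem. B.3(1) applies with $\ell=n+1\le3+\pi/(2\rho_\infty(w))$.

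*Case $k=0$.* Put $\psi=2w(0)+e(r_+)+e(r_-)$. The bag $\{r_-,t-r_-\}$ has phase in $[\psi-\omega,\psi]$. The bag $\{r_+,t-r_+\}$ has phase in $[\psi,\psi+\omega]$. Lem. B.3(2) applies with $\ell=2$. ∎

*Proof of Thm. 4.1.* We may assume that every $\rho_\infty(w_j)$ is positive. Let $\ell_j$ be the lengths given by Lem. B.4. If $\sum_j\ell_j\le m$, apply Lem. B.2 with any bag $x$ of length $m-\sum_j\ell_j$ to obtain a mistake in $\mathcal X_m$. Exactness therefore gives $m<\sum_j\ell_j$. ∎

### B.3 Clock-free constructions (Thm. 4.2)

*Proof of Thm. 4.2.* Let $N=\lfloor d/4\rfloor\ge d/7$. Given $g_1,\dots,g_N\in\mathbb R^p$ and real $a_j$, consider the scores
$$s_q(x)=\Big(\sum_{j=1}^Na_j\cos\langle g_j,x\rangle\Big)\cos\frac{2\pi(y(x)-q)}p=\sum_{j=1}^N\sum_\pm\frac{a_j}2\cos\Big(\langle\chi_1\pm g_j,x\rangle-\frac{2\pi q}p\Big).\tag{2}$$
They are computed by $4N$ neurons, with rows $\chi_1\pm g_j$ and biases $0$ and $\pi/2$. We reach width $d$ by repeating a row with zero output weights. The network is correct exactly when the first factor in (2) is positive.

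**Part 1.** Choose $G\subset[p]$ of size $\max\{1,\lfloor p/3\rfloor\}$. Its density $\lambda$ lies in $[1/5,1/2]$, and is at most $1/3$ if $p\ge3$. Choose distinct $\alpha_j\in[5\delta,10\delta]\subset(0,\pi)$, and put $g_j=\alpha_j(\mathbf 1_G-\lambda)$.

By the triangle inequality, the average distance from $\chi_1\pm g_j$ to $\chi_1+\varphi$ is at least $\lambda\alpha_j\ge\delta$. For $k\notin\{0,1\}$, the $k$-th Fourier coefficient of $e^{i(\chi_1\pm g_j)}$ has modulus at most $2\lambda\le2/3$. By (1), the average distance to $\chi_k+\varphi$ is then at least $1/3$. So the network is $\delta$-clock-free.

Set $a_j=\prod_{l\ne j}\alpha_l^2/(\alpha_l^2-\alpha_j^2)$ and $K(t)=\sum_ja_j\cos(\alpha_jt)$. By partial fractions, the Laplace transform of $1-K$ is
$$\frac1\zeta-\sum_j\frac{a_j\zeta}{\zeta^2+\alpha_j^2}=\frac1\zeta\prod_j\frac{\alpha_j^2}{\zeta^2+\alpha_j^2}.$$
Hence on $[0,\infty)$, the function $1-K$ is the convolution of the constant $1$ with the $N$ functions $\alpha_j\sin(\alpha_jt)$. Each of these is at most $(10\delta)^2t$ in absolute value. Since $K$ is even,
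$$|1-K(t)|\le\frac{(10\delta|t|)^{2N}}{(2N)!}\le\Big(\frac{5e\delta|t|}N\Big)^{2N}<1\qquad\text{for }|t|\le\frac N{14\delta}.$$
The first factor in (2) is $K(t)$ at $t=\langle\mathbf 1_G,x\rangle-\lambda m$. Hoeffding's inequality bounds the error by $2\exp(-N^2/(98\delta^2m))$, which gives the stated bound. If $d\ge100\delta m$, then $N/(14\delta)\ge m\ge|t|$, and there are no errors.

**Part 2.** Let
$$K(t)=\frac{\cos^2((N+1)t/2)}{\cos(\pi/(N+1))-\cos t},$$
extended by continuity. The numerator is a polynomial of degree $N+1$ in $\cos t$ that vanishes at the root of the denominator. Hence $K(t)=\sum_{j=0}^Na_j\cos(jt)$.

At each of the $N+1$ points $(2l+1)\pi/(N+1)$, the numerator has a double zero and the denominator has at most a simple zero. So $K$ vanishes at all these points. Its average over them is $a_0$, and therefore $a_0=0$. Up to finitely many points, $K\le0$ exactly on the arc $|t|_{\mathbb T}\le\pi/(N+1)$.

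Draw $g$ uniformly from $[0,2\pi)^p$ and put $g_j=jg$. For each $x\in\mathcal X_m$, the phase $\langle g,x\rangle$ is uniform, so the expected error is $1/(N+1)$. With probability at least $1/2$, the error is at most $2/(N+1)\le8/d$.

Each row $w=\chi_1\pm jg$ is uniform modulo $2\pi$. If $\rho_1(w)<\delta$, then for some $k\ne0$ and some token $r_0$, the function $v=w-\chi_k$ satisfies
$$\sum_{r\ne r_0}|v(r)-v(r_0)|_{\mathbb T}<2p\delta.$$
Indeed, take $r_0$ with $v(r_0)$ closest to the optimal offset. For fixed $k$ and $r_0$, the summands are independent and uniform on $[0,\pi]$. Therefore
$$\mathbb P[\rho_1(w)<\delta]\le p(p-1)\frac{(2p\delta/\pi)^{p-1}}{(p-1)!}\le\Big(\frac{6e\delta}\pi\Big)^{p-1}<(6\delta)^{p-1}\le\frac1d,$$
where we used $p(p-1)\le3^{p-1}$ and $p^{p-1}/(p-1)!\le e^{p-1}$. There are at most $d/2$ distinct rows, so the network is $\delta$-clock-free with probability greater than $1/2$. Some $g$ has both properties. ∎

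*Proof of Rmk. 4.4.* The Fourier coefficients of the law of $(y(x),\langle g,x\rangle)$ on $[p]\times\mathbb R/2\pi\mathbb Z$ are $(\mathbb E_re^{i(\chi_k(r)+ng(r))})^m$. For almost every $g$, they tend to zero for all $(k,n)\ne(0,0)$. The pair thus converges in law to independent uniform variables $(Y,\Theta)$. The error tends to $\mathbb P[K(\Theta)\le0]=1/(N+1)$. Each limiting phase $2\pi Y/p\pm j\Theta$ is independent of $Y$. ∎

## C Proofs in the approximate regime

### C.1 Random blind weights

A *switch of type $t\in[p]$* consists of two token pairs $P^0,P^1\in[p]^2$, drawn uniformly subject to $y(P^1)-y(P^0)=t$. Any three of its four tokens are independent and uniform. In particular, each of $P^0,P^1$ is uniform. The *gap* $\Delta\in(-\pi,\pi]$ of the switch, for a row $w$, is the phase of $P^1$ minus the phase of $P^0$. The *cube* of a list of switches is the family of bags obtained by choosing one pair from each switch.

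Fix a row $w$. Let $\tau\ge0$ be the least number such that, for some $k\in[p]$ and $\varphi\in\mathbb R$, at least $7/8$ of the tokens satisfy
$$e(r):=|w(r)-\chi_k(r)-\varphi|_{\mathbb T}\le\tau.$$
Here $k=0$ is allowed. The minimum exists by compactness, and we fix $k,\varphi$ attaining it.

**Lemma C.1 (Robust stability).** *Let $c_0=10^{-6}$. The gap of a switch of type $0$ satisfies*
$$\mathbb P[|\Delta|\ge c_0\tau]\ge c_0\qquad\text{and}\qquad\mathbb E_r\,e(r)\le(4c_0^{-2}+8)\,\mathbb E|\Delta|.$$

*Proof.* The terms $\chi_k$ and $\varphi$ cancel in $\Delta$. Let $t\ge\tau$. If the first token has $e>4t$ and the other three have $e\le\tau$, then $|\Delta|>t$. Given the first token, each of the others is uniform, so all three have $e\le\tau$ with probability at least $5/8$. Hence
$$\mathbb P_r[e(r)>4t]\le2\,\mathbb P[|\Delta|>t]\qquad(t\ge\tau).\tag{3}$$

Suppose the first claim fails. Then $\tau>0$, and by (3) the tokens with $e>4\tau$ have density at most $2c_0$. Replace $w$ by $\chi_k+\varphi$ on these tokens, and call the result $\tilde w$. Its gap satisfies $|\tilde\Delta|\le16\tau$ always, and $|\tilde\Delta|<c_0\tau$ outside an event of probability at most $9c_0$. Thus $\mathbb E\tilde\Delta^2\le2305c_0\tau^2$. For $z=e^{i\tilde w}$,
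$$1-1153c_0\tau^2\le\mathbb E\cos\tilde\Delta=\sum_{k'}|\hat z(k')|^4\le\max_{k'}|\hat z(k')|.$$
By (1), some $k',\varphi'$ have $\mathbb E_r|\tilde w(r)-\chi_{k'}(r)-\varphi'|_{\mathbb T}^2\le5765c_0\tau^2$. By Markov's inequality, $|w-\chi_{k'}-\varphi'|_{\mathbb T}\le\tau/2$ outside a set of density at most $23060c_0+2c_0<1/8$. This contradicts the minimality of $\tau$.

The first claim gives $\tau\le c_0^{-2}\mathbb E|\Delta|$. By (3),
$$\mathbb E_r\,e(r)\le4\tau+4\int_\tau^\infty\mathbb P_r[e(r)>4t]\,dt\le4\tau+8\,\mathbb E|\Delta|,$$
which proves the second claim. ∎

**Lemma C.2 (Blinding with random switches).** *Suppose $\rho_1(w)>0$. There is a procedure that draws switches one at a time, choosing each type from the earlier outcomes, and stops with a cube that supports a blind weight for $w$. Its expected number of draws is at most $C_1(1/\rho_1(w)+\log p)$, for an absolute constant $C_1$.*

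*Proof.* Call the state of a switch *low* if flipping it adds $|\Delta|$ to the phase. Suppose the switches of type $0$ have $\sum|\Delta_i|\ge\pi$. Start them in low states and flip them one by one, keeping all other switches fixed. The label does not change, so Lem. B.3(1) applies.

*Case $k\ne0$.* By Lem. C.1, $\mathbb E|\Delta|\ge c\,\rho_1(w)$. Draw switches of type $0$ until $\sum|\Delta_i|\ge\pi$. The final sum is at most $2\pi$. By Wald's identity, the expected number of draws is at most $2\pi/\mathbb E|\Delta|$.

*Case $k=0$.* Let $n=\lceil\log_2p\rceil$. For each $i=0,\dots,n-1$, draw switches of type $2^i$ until one has $e\le\tau$ on all four tokens, and *accept* that one. Each attempt succeeds with probability at least $1/2$. Since $k=0$, an accepted switch has $|\Delta|\le4\tau$.

Next, draw switches of type $0$ until their total absolute gap $\Phi$ is at least $\min\{\pi,8n\tau\}$. It suffices to see $\lceil8n/c_0\rceil$ gaps of size at least $c_0\tau$. By Lem. C.1, this takes $O(n)$ draws in expectation. If $\Phi\ge\pi$, we are done. So assume $8n\tau\le\Phi<\pi$.

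Form a base bag by putting the switches of type $0$ in low states and all others in state $P^0$. For $t\in[p]$, flip the accepted switches indicated by the binary digits of $t$. This adds $t$ to the label and some $\psi_t$ to the phase, where $|\psi_t|\le4n\tau\le\Phi/2$. Flipping all switches of type $0$ as well keeps this label and gives the phase offset $\psi_t+\Phi$. Since $\psi_t\le\Phi/2\le\psi_t+\Phi$, Lem. B.3(2) applies. ∎

### C.2 Planting tokens in a bag

**Lemma C.3 (Planting).** *Let $\Omega=[p]^\ell$ and $\kappa\ge1$. Let $Z\in\Omega^L$ be random, with*
$$\mathbb P[Z_i=v_i\text{ for all }i\in J]\le(\kappa/|\Omega|)^{|J|}$$
*for every index set $J$ and all values $v_i$. Suppose $m\ge\ell L$. Let $Q$ be the law of the bag formed by $Z$ and $m-\ell L$ further independent uniform tokens. Then there is a function $R\ge0$ of a uniform word in $[p]^m$ such that $Q(E)=\mathbb E[R\,\mathbf 1_E]$ for every set $E$ of bags, and*
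$$\mathbb ER^n\le\exp\Big(\frac{(\kappa-1)\,\ell L^2\,n(n-1)}m\Big)\qquad\text{for all integers }n\ge2.$$

*Proof.* Let $B=\lfloor m/(\ell L)\rfloor\ge m/(2\ell L)$. Among the $m$ positions, fix $LB$ disjoint slots of $\ell$ positions each, arranged in $L$ groups of $B$ slots. Put $Z_i$ in a uniformly chosen slot $I_i$ of group $i$, with independent choices. Fill all other positions uniformly.

The bag of the resulting word has law $Q$. If $f$ is the density of $Z$ relative to the uniform law, the word $s$ has density $R(s)=\mathbb E_If(s_I)$.

Take independent copies $I^1,\dots,I^n$ of $I$. Let $J_a$ be the set of groups in which $I^a$ uses a slot already used by one of $I^1,\dots,I^{a-1}$. In the product $\prod_af(s_{I^a})$, first integrate over the slots used only by $I^n$. This replaces the last factor by a marginal density on $J_n$, which is at most $\kappa^{|J_n|}$. Repeating the step for $I^{n-1},\dots,I^1$ gives
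$$\mathbb ER^n\le\mathbb E\prod_{a=1}^n\kappa^{|J_a|}.$$
Given the earlier copies, the groups belong to $J_a$ independently, each with probability at most $(a-1)/B$. Therefore
$$\mathbb ER^n\le\prod_{a=1}^n\Big(1+\frac{(\kappa-1)(a-1)}B\Big)^L\le\exp\Big(\frac{(\kappa-1)Ln(n-1)}{2B}\Big).$$
The lower bound on $B$ finishes the proof. ∎

### C.3 The error lower bound (Thm. 5.1)

*Proof of Thm. 5.1.* The hypothesis makes $\Lambda$ finite. Put $L=\lceil2C_1\Lambda\rceil$. Since $\Lambda\ge\log2$, we can choose $C$ so that $2L\le C\Lambda\le m$.

**A distribution with many mistakes.** Run the procedures of Lem. C.2 for $w_1,\dots,w_d$ in turn, and stop after exactly $L$ switches. If they finish earlier, pad the list with switches of type $0$. By Markov's inequality, all the procedures finish with probability at least $1/2$.

When they finish, Lem. B.2 gives a witness set $U$. Choose $u\in U$ uniformly, set the switches used by the procedures so that they produce $u$, and put the padding in state $P^0$. When they do not finish, put every switch in state $P^0$. Let $Z_i$ be the pair selected from switch $i$, and let $Q$ be as in Lem. C.3 with $\ell=2$.

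Let $E\subseteq\mathcal X_m$ be the set of misclassified bags. Lem. B.2 holds for every value of the padding and of the additional uniform tokens. Hence
$$Q(E)\ge\frac12\cdot\frac1{2d+1}.\tag{4}$$

**Comparison with $\mathcal D_m$.** The event $Z_i=v_i$ implies $v_i\in\{P_i^0,P_i^1\}$. Given all earlier switches, the latter event has probability at most $2/p^2$. So Lem. C.3 applies with $\kappa=2$, even though the selection depends on the whole list.

Write $\varepsilon=\mathrm{err}_m(\theta)$, $A=\log(4d+2)$ and $\beta=2L^2/m$. For an integer $h\ge1$, (4) and Hölder's inequality give
$$e^{-A}\le\mathbb E[R\,\mathbf 1_E]\le\varepsilon^{h/(h+1)}(\mathbb ER^{h+1})^{1/(h+1)}\le\varepsilon^{h/(h+1)}e^{h\beta}.$$
Thus $\varepsilon>0$ and $\log(1/\varepsilon)\le(1+1/h)A+(h+1)\beta$. Taking $h=\lceil\sqrt{A/\beta}\rceil$ yields
$$\log\frac1\varepsilon\le A+2\sqrt{A\beta}+2\beta\le\big(\sqrt A+\sqrt{2\beta}\big)^2.$$
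Finally, $\sqrt{2\beta}=2L/\sqrt m\le C\Lambda/\sqrt m$. ∎

*Proof of Cor. 5.2.* We may assume $\Lambda$ is finite. We claim that $\Lambda\ge c\sqrt{m/\log(2d)}$. This is immediate if the hypothesis of Thm. 5.1 fails, because then $\Lambda>m/C$. Otherwise it follows from that theorem and the inequality
$$\sqrt{\log(8d+4)}-\sqrt{\log(4d+2)}\ge\frac{\log2}{2\sqrt{\log(8d+4)}}.$$
The assumption on $m$ now gives $d\log p\le\Lambda/2$. Hence $\sum_j1/\rho_1(w_j)\ge\Lambda/2$, and some row has $\rho_1(w_j)\le2d/\Lambda$. ∎

*Proof of Cor. 5.3.* The assumption on $\delta$ gives $\delta\le1/4$, and $\Lambda\le2d/\delta$ for every $\delta$-clock-free network. For small $c$, Thm. 5.1 applies in parts 1 and 2. It gives $\log(1/\varepsilon^*)\le\log(4d+2)+O(1)$ in part 1, and $\log(1/\varepsilon^*)=O(\log d+d^2/(\delta^2m))$ in part 2. Conversely, Thm. 4.2 gives
$$\log\frac1{\varepsilon^*}\ge\max\Big\{\log\frac d8,\ \frac{d^2}{5000\,\delta^2m}-\log2\Big\},$$
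which matches both bounds because $d\ge16$. Part 3 is contained in Thm. 4.2(1). ∎

### C.4 Accuracy above chance (Thm. 5.4)

We use one cited theorem and one classical zero count.

**Theorem C.4 (Transference; Håstad, 1988).** *Let $\Gamma_0\subset\mathbb R^n$ be a full-rank lattice and let $g\notin\Gamma_0$. There is a nonzero vector $\xi$ with $\langle\xi,\Gamma_0\rangle\subseteq\mathbb Z$ and*
$$\operatorname{dist}(\langle\xi,g\rangle,\mathbb Z)\ge\frac{\|\xi\|_2\operatorname{dist}(g,\Gamma_0)}{6n^2+1}.$$

**Lemma C.5 (Zeros at low frequency).** *Let $f(t)=\sum_{j=1}^dv_j\sin(\alpha_jt+\beta_j)$, where $|\alpha_j|\le1/T$. If $f$ has $2d$ distinct zeros in $[0,T]$, it vanishes on $[0,T]$.*

*Proof.* The function $h(t)=\cos(\alpha_dt)$ is positive on $[0,T]$, and
$$f''+\alpha_d^2f=h^{-1}\big(h^2(f/h)'\big)'.$$
By Rolle's theorem, the left side has at least $2d-2$ zeros. It is a sum of $d-1$ terms of the same form, so it vanishes by induction, trivially when $d=1$. Hence $h^2(f/h)'$ is constant. It has a zero, so $f/h$ is constant. As $f$ has a zero, $f=0$. ∎

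*Proof of Thm. 5.4.* Put $T=\lceil4dp^2/\eta\rceil\le5dp^2/\eta$ and $H=\eta\sqrt m/(4pT)$.

**There is no short move with small phases.** Suppose some $u\in\mathbb Z^p$ satisfies
$$\sum_ru_r=0,\qquad y(u)=1,\qquad\|(u_1,\dots,u_{p-1})\|_2\le H,\qquad|\langle w_j,u\rangle|_{\mathbb T}\le\frac1T\ \text{ for all }j.\tag{5}$$
Let $u^+,u^-$ be its positive and negative parts. For $t=0,\dots,T-1$, the bags $z_t=tu^++(T-t)u^-$ have a common length
$$L=T\|u\|_1/2\le T\sqrt p\,H=\frac{\eta\sqrt m}{4\sqrt p}\le m.$$
Fix $x\in\mathcal X_{m-L}$. Along $x+z_t$, the label increases by one at each step. Every difference of two scores agrees at integer $t$ with a function of the form in Lem. C.5.

Consider consecutive values of $t$ at which the network is correct. If they are less than $p$ apart, their labels $q,q'$ differ, and $s^\theta_q-s^\theta_{q'}$ changes sign between them. By Lem. C.5, this happens at most $2d\binom p2$ times in total. At most $T/p$ consecutive pairs are $p$ or more apart. The network is therefore correct for at most $T/p+dp^2$ values of $t$, a fraction at most $1/p+\eta/4$.

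Now draw $x\sim\mathcal D_{m-L}$, and let $Q_t$ be the law of $x+z_t$. Lem. C.3 applies to the fixed tokens of $z_t$ with $\ell=1$ and $\kappa=p$. It gives
$$\mathbb E(R-1)^2\le e^{pL^2/m}-1\le\eta^2/4.$$
By Cauchy–Schwarz, the accuracies under $Q_t$ and $\mathcal D_m$ differ by at most $\eta/2$. Averaging over $t$ bounds the accuracy under $\mathcal D_m$ by $1/p+3\eta/4$, a contradiction. So (5) has no solution.

**Duality.** Let $W'_{jr}=w_j(r)-w_j(0)$ for $1\le r<p$, and let $n=p-1+d$. Consider the full-rank lattice
$$\Gamma=\big\{\big(u/H,\ T(W'u+2\pi v)\big):u\in\mathbb Z^{p-1},\ v\in\mathbb Z^d\big\}\subset\mathbb R^n.$$
Give each point the label $\sum_rru_r\bmod p$. Let $\Gamma_0$ be the sublattice of label $0$, and let $g\in\Gamma$ have label $1$. A point of $g+\Gamma_0$ of norm at most $1$ would solve (5), with $u_0=-\sum_{r\ge1}u_r$. Hence $\operatorname{dist}(g,\Gamma_0)>1$.

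Thm. C.4 gives $\xi=(\xi',\xi'')\in\mathbb R^{p-1}\times\mathbb R^d$ with $\|\xi\|_2\le4n^2$, $\langle\xi,\Gamma_0\rangle\subseteq\mathbb Z$ and $\langle\xi,g\rangle\notin\mathbb Z$. Since $pg\in\Gamma_0$, we have $\langle\xi,g\rangle\equiv k/p\pmod1$ for some $k\in[p]\setminus\{0\}$. Consequently, $\xi$ pairs to $kt/p$ modulo $1$ with every point of label $t$.

Taking $u=0$ and $v$ a standard basis vector shows that $a=2\pi T\xi''$ is an integer vector. Taking $v=0$ and $u$ the $r$-th basis vector gives
$$\sum_ja_jW'_{jr}\equiv\chi_k(r)-\frac{2\pi\xi'_r}H\pmod{2\pi}.$$
Therefore $\|a\|_2\le8\pi n^2T\le M$. With the offset $\varphi=\sum_ja_jw_j(0)$, we obtain
$$\rho_\infty\Big(\sum_ja_jw_j\Big)\le\frac{8\pi n^2}H\le\frac{4pM}{\eta\sqrt m}.\qquad∎$$

## D Proofs of the consequences

*Proof of Prop. 6.2.* Scale $V$ so that $\|V\|_{1,\infty}=1$, and put
$$F(x)=\frac1{p-1}\sum_q\big(p\,\mathbf 1\{y(x)=q\}-1\big)s^\theta_q(x).$$
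This is the correct score minus the average of the others. It is always at least $-2$, and it is at least $\gamma$ with probability at least $1-\gamma/8$. Thus $\mathbb EF\ge\gamma/2$.

Let $\delta=\min_j\rho_1(w_j)$ and $z_j=e^{iw_j}$. Expanding the indicator in characters and using (1),
$$\Big|\mathbb E\big[(p\,\mathbf 1\{y(x)=q\}-1)\sin(\langle w_j,x\rangle+b_j)\big]\Big|\le\sum_{k\ne0}|\hat z_j(k)|^m\le e^{-(m-2)\delta^2/5}.$$
Summing over $q$ and $j$ gives $\gamma/2\le\frac p{p-1}e^{-(m-2)\delta^2/5}\le2e^{-(m-2)\delta^2/5}$, as required. ∎

*Proof of Cor. 6.3.* For part 1, Thm. 4.1 gives a row with $\rho_\infty(w_j)<\pi/(2p)$. For the corresponding $k\ne0$, we have $|w_j(r)-w_j(0)-\chi_k(r)|_{\mathbb T}<\pi/p$ for all $r$. Rounding therefore returns $\chi_k$ modulo $2\pi$. Its phase on a bag $x$ is $2\pi ky(x)/p$, which determines $y(x)$ when $p$ is prime.

For part 2, suppose the accuracy is at least $1/p+\eta$ at infinitely many lengths, for some $\eta>0$. Thm. 5.4 involves only finitely many vectors $a$, so one of them makes $w=\sum_ja_jw_j$ an exact clock. Then $w(1)-w(0)$ is both rational and a nonzero rational multiple of $\pi$, which is impossible. ∎
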